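\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath,mathrsfs,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pee}{\mathcal{P}}
\newcommand{\Cee}{\mathcal{C}}
\newcommand{\Em}{\mathcal{M}}
\newcommand{\Jay}{\mathscr{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Noisy evolution of mixed strategies and very fast diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hynd's flow of mixed strategies is built from a Gaussian measure on the space of cost functions. We ask what happens when this measure is also sampled, so that the costs carry noise of size $\sigma$ which is redrawn every $\tau$ units of time. For Wiener measure and monotone games on an interval, we find the limit as $\tau\to0$ in every regime with $\sigma\tau\to0$. The critical noise level is $\tau^{-1/4}$, in contrast with $\tau^{-1/2}$ for finite games, and the limit is always deterministic. At the critical level, the noise becomes a congestion cost proportional to $-\rho^{-1/3}$, where $\rho$ is the density of the player's own strategy. The resulting very fast diffusion converges exponentially, without averaging, to an approximate Nash equilibrium.
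\end{abstract}

\section{Introduction}
Consider $N$ players who each hold a mixed strategy on a finite set of actions. Each moves her strategy in the direction in which her expected cost falls fastest, subject to staying in the simplex. Suppose the costs are observed with Gaussian errors of size $\sigma$, which are redrawn every $\tau$ units of time. The error accumulated in unit time has variance of order $\sigma^2\tau$, and this number decides what happens as $\tau\to0$. If $\sigma^2\tau\to0$, the noise disappears on bounded time intervals. If $\sigma^2\tau$ has a positive limit, the strategies converge to a diffusion reflected at the boundary of the simplex; see \cite{KY,Tanaka} for this classical theory.

Hynd \cite{Hynd} extended the noiseless dynamics to monotone games on a compact metric space $S$ of actions. This requires an inner product on measures, which he obtains from a Gaussian measure $\eta$ on $C(S)$:
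\begin{equation}\label{inner}
(\mu,\nu)=\int_{C(S)}\langle\mu,x\rangle\langle\nu,x\rangle\,d\eta(x).
\end{equation}
Only the covariance of $\eta$ enters his flow. However, $C(S)$ is the space in which costs live, so $\eta$ is also the law of a random cost. By \eqref{inner}, it is exactly the standard Gaussian noise for the geometry of the flow. This suggests the question of the present paper: \emph{what does the flow do when it is driven by its own Gaussian measure?}

We will answer this question for Wiener measure on $S=[0,1]$. No reflected diffusion appears. Moreover, the noise changes the dynamics at a level where its accumulated size still tends to zero.

\subsection{Previous work}
Building on \cite{AHM}, Hynd proved that his flow is a contraction semigroup and that its Ces\`aro means converge to an equilibrium. He also gave a zero-sum game in which the flow itself is periodic. Among his examples of monotone costs is the local coupling $\psi(\rho(s))$, where $\psi$ is increasing and $\rho$ is the density of the strategy \cite[Section 4.1]{Hynd}. This coupling is not weak* continuous, so it lies outside his theorems. We will see that noise generates a coupling of just this kind.

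Noise is known to regularize other game dynamics. Hofbauer and Sandholm \cite{HS} showed that randomly perturbed best responses in finite games are best responses for a deterministically penalized cost. In Langevin dynamics for continuous games \cite{LM,TT,WC}, noise in the actions of many particles produces a Shannon entropy term. The mechanism here is different. It is absent for finite action sets, and it comes entirely from the constraint that a strategy be a nonnegative measure. It is closer in spirit to the triviality theorem of Hairer, Ryser and Weber \cite{HRW} for the two-dimensional stochastic Allen--Cahn equation, where rough noise of vanishing strength also leaves a deterministic trace.

We will reduce our problem to one about repeatedly adding a Brownian motion to a convex function and taking the convex minorant. A single step of this kind is classical in shape constrained statistics \cite{Groeneboom}. The link between constrained flows and convex minorants comes from the theory of sticky particles \cite{BG,NS}. The closest result we know for many steps is due to Calder and Smart \cite{CS}, who proved that the convex peeling of a random point cloud converges to affine curvature flow. We have not found a limit theorem for the Brownian iteration, even in the absence of a game.

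\subsection{The setting}
Let $S=[0,1]$, let $\Pee(S)$ be the Borel probability measures on $S$ with the weak* topology, and put $K=\Pee(S)^N$. A \emph{game} is a collection of continuous functions $f_j:S\times K\to\R$, $j=1,\dots,N$. The number $f_j(s,\mu)$ is the cost of action $s$ to player $j$ when the profile is $\mu$. The game is \emph{monotone} if
\begin{equation}\label{mon}
\sum_{j=1}^N\langle\mu_j-\nu_j,f_j(\cdot,\mu)-f_j(\cdot,\nu)\rangle\ge0\qquad(\mu,\nu\in K).
\end{equation}
This covers mixed extensions of two-player zero-sum games, the monotone $N$-player mixed extensions of \cite{Hynd} and, when $N=1$, monotone static mean field games. In our theorems we also assume that for some $L$,
\begin{equation}\label{lip}
|f_j(s,\mu)-f_j(s',\mu)|\le L|s-s'|\qquad(s,s'\in S,\ \mu\in K,\ j=1,\dots,N).
\end{equation}

Let $\eta$ be the law of a Brownian motion on $S$ started from an independent standard normal value. The random start makes $\eta$ nondegenerate and plays no other role. As in \cite{Hynd}, $H$ is the completion of the signed measures under \eqref{inner}, and $\Jay:H\to C(S)$ is determined by $\langle\mu,\Jay w\rangle=(\mu,w)$. We write $\|\cdot\|$ for the norms of $H$ and $H^N$. Hynd's flow for a monotone game $f$ is the path $\xi:[0,\infty)\to K$ which solves
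\begin{equation}\label{flow}
\langle\nu-\xi_j(t),\Jay\dot\xi_j(t)+f_j(\cdot,\xi(t))\rangle\ge0\qquad(\nu\in\Pee(S),\ j=1,\dots,N).
\end{equation}
As we recall in Section \ref{prelim}, it is defined in the semigroup sense for every initial condition $\mu^0\in K$.

Now let $X_{j,k}$, for $j=1,\dots,N$ and $k\ge1$, be independent samples from $\eta$. Given $\sigma\ge0$ and $\tau>0$, set $t_k=k\tau$. The \emph{noisy flow} $\xi^\tau$ is the continuous path which starts at $\mu^0$ and, on each interval $[t_{k-1},t_k]$, follows Hynd's flow for the monotone game
$$
f_j(s,\mu)+\sigma X_{j,k}(s).
$$

\subsection{Approximation results}
The limit of $\xi^\tau$ will be a path of densities $\zeta_j(t)=\rho_j(t,s)\,ds$ such that, for some $\kappa>0$,
\begin{equation}\label{limit}
\Jay\dot\zeta_j(t)+f_j(\cdot,\zeta(t))-\kappa\rho_j(t,\cdot)^{-1/3}\quad\text{is constant on $S$}
\end{equation}
for each $j$. This is a weak form of the system of very fast diffusion equations
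$$
\partial_t\rho_j=\partial_s^2\left(f_j(s,\zeta)-\kappa\rho_j^{-1/3}\right)
$$
with no flux through the endpoints of $S$. We will show that \eqref{limit} generates a contraction semigroup on $K$. Its trajectory from $\mu^0$ is denoted by $\zeta^\kappa$, and $\zeta^0$ stands for the noiseless flow \eqref{flow} from $\mu^0$.

\begin{thm}\label{main}
There is a universal constant $c\in(0,\infty)$ with the following property. Suppose $f$ satisfies \eqref{mon} and \eqref{lip}. Let $\tau\to0$, and let $\sigma=\sigma(\tau)$ satisfy $\sigma\tau\to0$ and
$$
\kappa_\tau:=c\,(\sigma^4\tau)^{1/3}\to\kappa\in[0,\infty].
$$
$(i)$ If $\kappa<\infty$, then for each $T>0$,
$$
\E\sup_{\mu^0\in K}\sup_{0\le t\le T}\|\xi^\tau(t)-\zeta^\kappa(t)\|\to0.
$$
$(ii)$ If $0<\kappa<\infty$, the approximation holds for all time:
$$
\sup_{t\ge0}\E\sup_{\mu^0\in K}\|\xi^\tau(t)-\zeta^\kappa(t)\|\to0.
$$
$(iii)$ If $\kappa=\infty$ and $\mu^\infty\in K$ is the profile of uniform distributions, then for each $T>0$,
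$$
\sup_{t\ge T}\E\sup_{\mu^0\in K}\|\xi^\tau(t)-\mu^\infty\|\to0.
$$
\end{thm}

Part $(iii)$ includes the scaling $\sigma^2\tau=1$. Where a finite game would produce a reflected diffusion, the players now randomize uniformly at once, whatever their costs are. The long time behavior in the critical case is described by our second theorem.

\begin{thm}\label{long}
Suppose $f$ satisfies \eqref{mon} and \eqref{lip}, and let $0<\kappa<\infty$. Then \eqref{limit} has a unique stationary point $\mu^\kappa$. Its components have positive continuous densities $\bar\rho_j$, and for every $\mu^0\in K$,
$$
\|\zeta^\kappa(t)-\mu^\kappa\|\le e^{-\lambda t}\|\mu^0-\mu^\kappa\|,\qquad
\lambda=\frac{\kappa}{3\max_j\int_S\bar\rho_j^{\,4/3}ds}.
$$
Moreover, no player can gain more than $\kappa$ by deviating from $\mu^\kappa$:
$$
\langle\mu_j^\kappa,f_j(\cdot,\mu^\kappa)\rangle\le\min_{s\in S}f_j(s,\mu^\kappa)+\kappa.
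$$
\end{thm}

Thus, at the critical noise level, $\xi^\tau(t)\to\mu^\kappa$ in probability as $\tau\to0$ and $t\to\infty$ at any relative speed. No averaging is needed. The new term in \eqref{limit} is the first variation of $-\frac32\kappa\int\rho^{2/3}$, so the noise acts as a Tsallis entropy regularizer of order $2/3$.

The exponents can be guessed as follows. A strategy with density $\rho$ corresponds to a convex function with second derivative $\rho$. One step adds $\sigma\tau$ times a Brownian motion, which destroys convexity below the length $\ell$ given by $\rho\ell^2=\sigma\tau\ell^{1/2}$. Restoring convexity lowers the function by about $\rho\ell^2=\tau(\sigma^4\tau)^{1/3}\rho^{-1/3}$. The difficulty is that the function does not become smooth again between steps, so one step does not determine $c$. We will obtain $c$ as a superadditive limit, and we do not know it in closed form.

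As in \cite{CS}, we first solve a cell problem for a parabola and then use its solutions as barriers. The second step follows the pattern of the perturbed test function method \cite{Evans} and of the convergence proof for monotone schemes \cite{BS}. Our treatment of the cell problem differs from the martingale argument of \cite{CS}, and rests on the concavity of the convex minorant operation. The limit equations are related as well: when $f=0$, a Legendre transform turns our equation $v_t=-\kappa v_{ss}^{-1/3}$ for the convex function into affine curvature flow for a graph.

Section \ref{prelim} expresses Hynd's flow through convex minorants. In Section \ref{congestion} we construct $\zeta^\kappa$ and prove Theorem \ref{long}. The cell problem is solved in Section \ref{cell}, and Theorem \ref{main} is proved in Section \ref{noisy}. An appendix works out a zero-sum example.

\section{Preliminaries}\label{prelim}
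We use the following facts from \cite[Chapters II--IV]{Brezis}. A monotone operator $A$ on a Hilbert space is maximal if and only if $I+A$ is onto. In that case, $\dot\xi+A\xi\ni0$ has a unique Lipschitz solution for each initial point in the domain $D(A)$. This solution stays in $D(A)$, and the least norm of an element of $A\xi(t)$ is nonincreasing in $t$. The solution maps extend to a contraction semigroup on the closure of $D(A)$, which is given by $\lim_{n\to\infty}(I+\frac tnA)^{-n}$.

\subsection{Wiener measure}
The covariance of $\eta$ is $1+\min(s,s')$. Hence
$$
\Jay\mu(s)=\mu(S)+\int_0^s\mu((r,1])\,dr
$$
for a signed measure $\mu$, and $\Jay$ is an isometry from $H$ onto the Sobolev space $H^1(0,1)$ with squared norm $h(0)^2+\int_S(h')^2ds$. In particular, $\Jay H$ contains all Lipschitz functions, and
\begin{equation}\label{holder}
|\Jay w(s)-\Jay w(s')|\le\|w\|\,|s-s'|^{1/2}\qquad(w\in H).
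\end{equation}
For $\mu,\nu\in\Pee(S)$, the number $\|\mu-\nu\|$ is the $L^2$ distance between their distribution functions. It is at most $1$, and it metrizes the weak* topology.

Let $\Cee$ be the set of convex, nondecreasing, $1$-Lipschitz functions on $S$. The formula
$$
u_\mu(s)=\int_0^s\mu([0,r])\,dr
$$
identifies $\Pee(S)$ with $\Cee$ modulo constants. For $\mu,\nu\in\Pee(S)$ and any $d\in\R$,
\begin{equation}\label{potential}
\Jay(\mu-\nu)=u_\nu-u_\mu,\qquad
\|\mu-\nu\|^2=\langle\mu-\nu,u_\nu-u_\mu\rangle\le2\|u_\mu-u_\nu-d\|_\infty.
\end{equation}

\subsection{Hynd's flow}
Given a monotone game $f$, define an operator $A$ on $H^N$ by declaring that $w\in A\mu$ when $\mu\in K$ and
$$
\langle\nu-\mu_j,f_j(\cdot,\mu)-\Jay w_j\rangle\ge0\qquad(\nu\in\Pee(S),\ j=1,\dots,N).
$$
Then $A$ is maximally monotone. This is the lemma of \cite[Section 4.2]{Hynd}, applied to the space $C(S)^N$, the measure $\eta^{\otimes N}$ and the function $G(\mu,\nu)=\sum_j\langle\nu_j,f_j(\cdot,\mu)\rangle$. It does not require \eqref{lip}. If $\mu\in K$ and $\nu=(I+tA)^{-1}\mu$, then
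$$
\|\mu-\nu\|^2\le t\sum_j\langle\mu_j-\nu_j,f_j(\cdot,\nu)\rangle=O(t).
$$
So $D(A)$ is dense in $K$, and \eqref{flow} defines a contraction semigroup on all of $K$.

If $\xi$ and $\chi$ are trajectories for monotone games $f$ and $g$, then
\begin{equation}\label{stab}
\|\xi(t)-\chi(t)\|^2\le\|\xi(0)-\chi(0)\|^2+2\int_0^t\sum_j\langle\chi_j-\xi_j,f_j(\cdot,\xi)-g_j(\cdot,\chi)\rangle\,dt'.
\end{equation}
For Lipschitz solutions, this follows by testing each copy of \eqref{flow} with the other solution and adding. The general case follows by density. In particular, $\xi^\tau(t)$ depends continuously on $\mu^0$ and on the samples $X_{j,k}$, so the suprema in Theorem \ref{main} are measurable.

\subsection{Convex minorants}
For $\phi\in C(S)$, let $\Gamma\phi$ be the largest element of $\Cee$ below $\phi$. The map $\Gamma$ preserves order and commutes with adding constants, so it is nonexpansive in the uniform norm. We call $s$ a \emph{contact point} if $\Gamma\phi(s)=\phi(s)$.

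\begin{lem}\label{contact}
On each component $J$ of $\{s\in S:\Gamma\phi(s)<\phi(s)\}$, the function $z=\Gamma\phi$ is affine. Its slope there is $0$ if $0\in J$, and is $1$ if $1\in J$.
\end{lem}
\begin{proof}
If $z$ were not affine near some interior point of $J$, we could raise it to a short chord. If $0\in J$ and $z'(0+)>0$, we could replace $z$ by $\max\{z,z(0)+\delta\}$ for a small $\delta>0$. If $1\in J$ and $z'(1-)<1$, we could use $\max\{z(s),z(1)+\delta+s-1\}$. In each case we would get a larger element of $\Cee$ below $\phi$.
\end{proof}

The next lemma is a version of the projection formula of Natile and Savar\'e \cite[Theorem 2.6]{NS}. We include a proof because we need it for costs which are merely continuous.

\begin{lem}\label{sticky}
Let $h\in C(S)$, and let $\xi$ be the flow from $\mu\in\Pee(S)$ for the one-player game with cost $h$. Then $\xi(t)=(I+tA)^{-1}\mu$, and $u_{\xi(t)}$ equals $\Gamma(u_\mu+th)$ up to a constant.
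\end{lem}
\begin{proof}
Put $z_t=\Gamma(u_\mu+th)$, and let $\nu_t\in\Pee(S)$ be the corresponding measure. By Lemma \ref{contact}, $\nu_t$ is carried by the contact points. By \eqref{potential}, $\Jay(\nu_t-\mu)+th$ differs by a constant from $u_\mu+th-z_t$, which is nonnegative and vanishes at the contact points. Hence $\nu_t=(I+tA)^{-1}\mu$.

We claim that $\Gamma(z_t+t'h)=z_{t+t'}$ for $t,t'>0$. The inequality $\le$ holds because $z_t\le u_\mu+th$. Conversely, let $\theta=t/(t+t')$. The function $\theta z_{t+t'}+(1-\theta)u_\mu$ belongs to $\Cee$ and lies below $u_\mu+th$, hence below $z_t$. Therefore
$$
z_t+t'h\ge\theta z_{t+t'}+(1-\theta)\big(u_\mu+(t+t')h\big)\ge z_{t+t'},
$$
which proves the claim. It follows that $(I+\frac tnA)^{-n}\mu=\nu_t$ for every $n$.
\end{proof}

\section{Games with congestion}\label{congestion}
Throughout this section, $0<\kappa<\infty$ and $f$ satisfies \eqref{mon} and \eqref{lip}. We treat \eqref{limit} in the spirit of Br\'ezis's $H^{-1}$ approach to nonlinear diffusion \cite{Brezis71}. Declare that $w\in A_\kappa\mu$ when $\mu\in K$, each $\mu_j$ has a positive continuous density $\rho_j$, and
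$$
f_j(\cdot,\mu)-\Jay w_j-\kappa\rho_j^{-1/3}\quad\text{is constant on $S$ for each $j$.}
$$

\subsection{Monotonicity of $A_\kappa$}
Let $\mathcal F_\Lambda$ be the set of $\phi\in C(S)$ with $|\phi(s)-\phi(s')|\le\Lambda|s-s'|^{1/2}$ for all $s,s'\in S$.

\begin{lem}\label{response}
For each $\phi\in\mathcal F_\Lambda$, there is exactly one positive continuous probability density $\rho=R\phi$ such that $\phi-\kappa\rho^{-1/3}$ is constant. The map $R:\mathcal F_\Lambda\to C(S)$ is continuous for the uniform norm and has compact image.
\end{lem}
\begin{proof}
We may assume that $\min\phi=0$. The candidates are then $\rho=\kappa^3(\phi+\delta)^{-3}$ with $\delta>0$. The integral of $\rho$ is continuous and strictly decreasing in $\delta$, and it is at most $1$ when $\delta=\kappa$. It is at least
$$
\kappa^3\int_0^{1/2}(\Lambda r^{1/2}+\delta)^{-3}dr,
$$
which tends to infinity as $\delta\to0$. So the integral equals $1$ for a unique $\delta$, and this $\delta$ lies in a compact subinterval of $(0,\infty)$ independent of $\phi$. Uniqueness then implies that $\delta$ depends continuously on $\phi$. Finally, $\{\phi\in\mathcal F_\Lambda:\min\phi=0\}$ is compact by the Arzel\`a--Ascoli theorem.
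\end{proof}

\begin{prop}\label{maximal}
$A_\kappa$ is maximally monotone, its domain is dense in $K$, and it has a zero.
\end{prop}
\begin{proof}
Let $w\in A_\kappa\mu$ and $\bar w\in A_\kappa\bar\mu$, with corresponding densities $\rho_j$ and $\bar\rho_j$. By \eqref{mon},
\begin{equation}\label{dissip}
(w-\bar w,\mu-\bar\mu)\ge\kappa\sum_j\int_S(\rho_j^{-1/3}-\bar\rho_j^{\,-1/3})(\bar\rho_j-\rho_j)\,ds\ge0.
\end{equation}
Given $y\in H^N$, consider the map which sends $\mu\in K$ to the profile with densities
$$
R\big(f_j(\cdot,\mu)+\Jay(\mu_j-y_j)\big).
$$
By \eqref{lip} and \eqref{holder}, all these arguments of $R$ lie in one set $\mathcal F_\Lambda$. So the map is continuous, and Schauder's theorem gives a fixed point $\mu$. Then $y-\mu\in A_\kappa\mu$, which proves maximality. In the same way, the map defined by the densities $R(f_j(\cdot,\mu))$ has a fixed point, and this is a zero of $A_\kappa$. Lastly, $D(A_\kappa)$ contains every profile with smooth positive densities, because $\Jay H$ contains the Lipschitz functions.
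\end{proof}

\subsection{Flow of densities}
We define $\zeta^\kappa$ by the semigroup which $A_\kappa$ generates on $K$. Trajectories that start in $D(A_\kappa)$ give classical solutions of an equation for convex functions.

\begin{lem}\label{classical}
Let $\zeta$ be the trajectory from $\nu^0\in D(A_\kappa)$. Its densities $\rho_j(t,s)$ are positive and jointly continuous. For each $t$, the function
$$
v_j(t,s)=u_{\nu^0_j}(s)+\int_0^t\left(f_j(s,\zeta(t'))-\kappa\rho_j(t',s)^{-1/3}\right)dt'
$$
differs from $u_{\zeta_j(t)}$ by a constant. In particular, $\partial_s^2v_j=\rho_j$, $\partial_sv_j(t,0)=0$ and $\partial_sv_j(t,1)=1$.
\end{lem}
\begin{proof}
For every $t$, the set $A_\kappa\zeta(t)$ has an element whose norm is bounded independently of $t$. By \eqref{lip}, \eqref{holder} and Lemma \ref{response}, the densities $\rho_j(t,\cdot)$ stay in a compact subset of $C(S)$. They are weak* continuous in $t$, hence continuous in the uniform norm. Since \eqref{limit} holds for almost every $t$, the remaining claims follow by integrating it in time and using \eqref{potential}.
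\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
Let $\mu^\kappa$ be a zero of $A_\kappa$, with densities $\bar\rho_j$. By density, it suffices to prove the decay estimate for $\mu^0\in D(A_\kappa)$. Let $\rho_j$ be the density of $\zeta_j^\kappa(t)$. The integrands in \eqref{dissip} are nonnegative. Where $\rho_j<\bar\rho_j$, they are at least $\frac13\bar\rho_j^{\,-4/3}(\bar\rho_j-\rho_j)^2$, since $x\mapsto x^{-1/3}$ is convex. Thus for almost every $t$,
$$
\frac{d}{dt}\frac12\|\zeta^\kappa(t)-\mu^\kappa\|^2\le-\frac\kappa3\sum_j\int_S\bar\rho_j^{\,-4/3}(\bar\rho_j-\rho_j)_+^2\,ds.
$$
The distribution functions of $\zeta_j^\kappa(t)$ and $\mu_j^\kappa$ differ by at most $\int_S(\bar\rho_j-\rho_j)_+ds$. So the Cauchy--Schwarz inequality gives
$$
\|\zeta_j^\kappa(t)-\mu_j^\kappa\|^2\le\int_S\bar\rho_j^{\,4/3}ds\int_S\bar\rho_j^{\,-4/3}(\bar\rho_j-\rho_j)_+^2\,ds.
$$
The decay estimate follows, and with it the uniqueness of the stationary point.

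Finally, $f_j(\cdot,\mu^\kappa)=d_j+\kappa\bar\rho_j^{\,-1/3}\ge d_j$ for some constant $d_j$. By Jensen's inequality,
\[
\langle\mu_j^\kappa,f_j(\cdot,\mu^\kappa)\rangle=d_j+\kappa\int_S\bar\rho_j^{\,2/3}ds\le d_j+\kappa.\qedhere
\]
\end{proof}

\section{Random convex minorants of a parabola}\label{cell}
Let $W_1,W_2,\dots$ be independent two-sided Brownian motions which vanish at the origin, and put $B_n=W_1+\dots+W_n$. Write $\conv$ for the greatest convex minorant on $\R$. For $a>0$ and $b\ge0$, define
$$
P_0^{a,b}(s)=\frac a2s^2,\qquad P_n^{a,b}=\conv\big(P_{n-1}^{a,b}+bW_n\big),\qquad D_n^{a,b}(s)=\frac a2s^2+bB_n(s)-P_n^{a,b}(s).
$$
The total drop $D_n^{a,b}(s)$ is nonnegative and nondecreasing in $n$. We set
$$
Z_n=D_n^{1,1}(0)=-P_n^{1,1}(0),\qquad e_n=\E Z_n.
$$
In this section, $C$ denotes a universal constant which may change from line to line.

\subsection{Symmetries}
For $\theta>0$, let $\Em(\theta,h)=\sup_{s\in\R}(|h(s)|-\theta s^2/2)$. The reflection principle and a union bound show that $\Em(1,W_1)$ has finite moments of all orders. By Brownian scaling,
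\begin{equation}\label{Mscale}
\Em(\theta,bW_1)\overset{\text{law}}=b^{4/3}\theta^{-1/3}\Em(1,W_1).
\end{equation}
Induction gives $P_n^{a,b}(s)\ge(a-n\theta)s^2/2-\sum_{k\le n}\Em(\theta,bW_k)$ whenever $n\theta\le a$. So $P_n^{a,b}$ is finite, grows quadratically, and has finite moments at each point.

The operation $\conv$ commutes with affine changes of variable, with multiplication by positive constants, and with adding affine functions. It follows that
$$
s\mapsto P_n^{a,b}(x+s)-\frac a2x^2-axs-bB_n(x)
$$
solves the same recursion as $P_n^{a,b}$, with the Brownian motions $W_k(x+\cdot)-W_k(x)$. Likewise, if $b>0$ and $\ell=(b/a)^{2/3}$, then $P_n^{a,b}(\ell s)/(a\ell^2)$ solves the recursion for $P_n^{1,1}$ with the Brownian motions $\ell^{-1/2}W_k(\ell s)$. Consequently,
\begin{equation}\label{scale}
D_n^{a,b}(x)\overset{\text{law}}=b^{4/3}a^{-1/3}Z_n\qquad(x\in\R).
\end{equation}

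\subsection{A law of large numbers}
The following proposition defines the constant in Theorem \ref{main}.

\begin{prop}\label{LLN}
The limit $c=\lim_{n\to\infty}e_n/n$ exists and lies in $(0,\infty)$. Moreover, $Z_n/n\to c$ in $L^2$.
\end{prop}
\begin{proof}
We abbreviate $P_n^a=P_n^{a,1}$ and $P_n=P_n^{1,1}$, and similarly for $D$.

\emph{Step 1: superadditivity.} Fix $m$. Let $\bar P_k(s)$ be the expectation of $P_{m+k}(s)$ over $W_1,\dots,W_m$, with the later Brownian motions held fixed. Then $\bar P_k$ is convex and $\bar P_k\le\bar P_{k-1}+W_{m+k}$. By \eqref{scale}, $\bar P_0(s)=s^2/2-e_m$. Induction gives $\bar P_k\le\tilde P_k-e_m$, where $\tilde P_k$ is defined like $P_k$ from $W_{m+1},W_{m+2},\dots$. Taking expectations at $s=0$, we find
$$
e_{m+n}\ge e_m+e_n.
$$
If $e_1$ were zero, \eqref{scale} would make $s^2/2+W_1(s)$ almost surely convex, which it is not. So $e_n\ge ne_1>0$, and Fekete's lemma shows that $c$ exists in $(0,\infty]$.

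\emph{Step 2: for all large $n$,}
\begin{equation}\label{variance}
\Var Z_n\le Ce_n^{3/2}.
\end{equation}
Let $0<\theta\le1/2$. For every $i$,
\begin{equation}\label{concave}
P_i\ge P_i^{1-\theta}+\frac\theta2s^2\qquad\text{and}\qquad P_i^{1-\theta}\ge(1-2\theta)P_i+2\theta P_i^{1/2}.
\end{equation}
Both inequalities follow by induction. Indeed, they are equalities for $i=0$, and each right side is a convex function which is at most its predecessor plus $W_i$.

Let $Z_n^{(k)}$ be the value of $Z_n$ after $W_k$ is replaced by an independent copy $W_k'$, and put $M_k=\Em(\theta,W_k'-W_k)$. The first inequality in \eqref{concave} gives
$$
P_{k-1}+W_k'\ge P_{k-1}^{1-\theta}+W_k-M_k.
$$
The remaining steps of the recursion preserve this ordering. Using the second inequality in \eqref{concave}, we obtain
$$
Z_n^{(k)}\le-P_n^{1-\theta}(0)+M_k\le Z_n+2\theta D_n^{1/2}(0)+M_k.
$$
Put $y=(\E Z_n^2)^{1/2}$, so that $y\ge ne_1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, together with \eqref{Mscale} and \eqref{scale}, gives
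$$
\Var Z_n\le\sum_{k=1}^n\E\big(Z_n^{(k)}-Z_n\big)_+^2\le Cn\big(\theta^2y^2+\theta^{-2/3}\big).
$$
For large $n$ we may take $\theta=y^{-3/4}$, which yields $\Var Z_n\le Cny^{1/2}\le Cy^{3/2}$. Then $y^2\le e_n^2+Cy^{3/2}$, so $y\le2e_n$ for large $n$. This proves \eqref{variance}.

\emph{Step 3: $c$ is finite.} We will restart the recursion at time $n$ from a slightly flatter parabola. For $0<\theta\le1/2$, put
$$
Y(s)=\frac{s^2}2-e_n-P_n(s)=D_n(s)-e_n-B_n(s),\qquad U=\sup_{s\in\R}\Big(Y(s)-\frac\theta2s^2\Big).
$$
Then $P_n(s)\ge(1-\theta)s^2/2-e_n-U$. Running $n$ more steps and using \eqref{scale}, we get
\begin{equation}\label{double}
e_{2n}\le(1-\theta)^{-1/3}e_n+e_n+\E U\le(2+\theta)e_n+\E U.
\end{equation}

To estimate $U$, fix $\ell>0$ and write $s=(i-x)\ell$ with $i\in\Z$ and $x\in[0,1]$. By convexity, $P_n(s)\ge(1+x)P_n(i\ell)-xP_n((i+1)\ell)$. Hence
$$
Y(s)\le\ell^2+2|Y(i\ell)|+|Y((i+1)\ell)|.
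$$
Both points $r=i\ell$ and $r=(i+1)\ell$ satisfy $s^2/2\ge r^2/4-2\ell^2$. It follows that
$$
U\le2\ell^2+\sup_{r\in\ell\Z}\Big(3|D_n(r)-e_n|-\frac\theta8r^2\Big)+\Em(\theta/4,3B_n).
$$
We bound this supremum by the sum of the positive parts of its terms. For $r\ne0$ we use $(p-q)_+\le p^2/(4q)$, valid for $q>0$. Each $D_n(r)$ has the law of $Z_n$, so
$$
\E U\le2\ell^2+3(\Var Z_n)^{1/2}+\frac{C\Var Z_n}{\theta\ell^2}+Cn^{2/3}\theta^{-1/3}.
$$
For large $n$, choose $\theta=e_n^{-1/6}$ and $\ell^2=e_n^{5/6}$. Then \eqref{variance} and $n\le e_n/e_1$ give $\E U\le Ce_n^{5/6}$. By \eqref{double},
$$
\frac{e_{2n}}{2n}\le\frac{e_n}{n}\big(1+Cn^{-1/6}\big).
$$
So $e_n/n$ is bounded along the powers of two, and $c<\infty$. Now \eqref{variance} gives $\Var(Z_n/n)\le Cn^{-1/2}$ for large $n$, which completes the proof.
\end{proof}

\begin{cor}\label{parabola}
Suppose $\tau\to0$ and $\kappa_\tau\to\kappa<\infty$. For fixed $a,T>0$, the quantities
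$$
P_k^{a,\sigma\tau}(s)-\frac a2s^2+\kappa a^{-1/3}t_k\qquad\text{and}\qquad(P_k^{a,\sigma\tau})'(s\pm)-as
$$
tend to zero uniformly over $s\in S$ and $t_k\le T$, in probability.
\end{cor}
\begin{proof}
Fix $s\in\R$, and note that $c(\sigma\tau)^{4/3}=\kappa_\tau\tau$. By \eqref{scale} and Proposition \ref{LLN},
$$
D^{a,\sigma\tau}_{\lfloor t/\tau\rfloor}(s)\to\kappa a^{-1/3}t
$$
in probability for each $t$. Since the left side is monotone in $t$, the convergence is uniform on $[0,T]$. Also $\sigma^2\tau=(\sigma^4\tau)^{1/2}\tau^{1/2}\to0$, so Kolmogorov's inequality gives $\max_{t_k\le T}|\sigma\tau B_k(s)|\to0$ in probability. This proves the first claim at any finite set of points $s$. To finish, recall that a convex function which is close to $as^2/2$ on a fine grid in $[-1,2]$ is close to it on all of $S$, together with its one-sided derivatives.
\end{proof}

\section{Noisy games}\label{noisy}
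We now pass from parabolas to general convex functions, and then to games.

\subsection{Comparison with parabolas}
Convex minorants are nonlocal, but they obey a local maximum principle.

\begin{lem}\label{compare}
Let $I\subsetneq S$ be a nondegenerate closed interval, and let $\partial I$ be its set of endpoints. Let $z=\Gamma\phi$ and $Q=\conv\psi$, where $\phi\in C(S)$ and $\psi\in C(\R)$ grows superlinearly.\\
$(i)$ We have $\max_I(z-Q)\le\max\{\max_I(\phi-\psi),\max_{\partial I}(z-Q)\}$.\\
$(ii)$ If the slopes of $Q$ on $I$ lie in $[0,1]$, then
$$
\max_I(Q-z)\le\max\Big\{\max_I(\psi-\phi),\max_{\partial I\setminus\{0,1\}}(Q-z)\Big\}.
$$
\end{lem}
\begin{proof}
$(i)$ Where $Q=\psi$, we have $z-Q\le\phi-\psi$. Any other point of $I$ lies in a closed subinterval of $I$ on which $Q$ is affine and whose endpoints belong to $\{Q=\psi\}\cup\partial I$. On this subinterval $z-Q$ is convex, so it is largest at an endpoint.

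$(ii)$ The same argument applies with the roles exchanged, by Lemma \ref{contact}. It remains to deal with a subinterval having $0$ or $1$ as an endpoint which is not a contact point. In the first case $z$ has slope $0$ there, so $Q-z$ is nondecreasing. In the second case $z$ has slope $1$, so $Q-z$ is nonincreasing. Either way, the maximum is attained at the other endpoint. As $I\ne S$, that endpoint is a contact point or lies in $\partial I\setminus\{0,1\}$.
\end{proof}

\begin{prop}\label{track}
Suppose $\tau\to0$ and $\kappa_\tau\to\kappa<\infty$. Let $v$, $v_t$, $v_s$ and $v_{ss}$ be continuous on $[0,T]\times S$, with $v_{ss}>0$, $v_s(t,0)=0$ and $v_s(t,1)=1$. Put $g=v_t+\kappa v_{ss}^{-1/3}$, and define
$$
z_0=v(0,\cdot),\qquad z_k=\Gamma\big(z_{k-1}+\tau g(t_{k-1},\cdot)+\sigma\tau W_k\big).
$$
Then $\max_{t_k\le T}\|z_k-v(t_k,\cdot)\|_\infty\to0$ in probability.
\end{prop}
\begin{proof}
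\emph{Step 1: parameters.} Fix $\beta>0$, and let $[a_-,a_+]$ be the range of $v_{ss}$. Choose $0<\gamma<\min\{\beta,a_-/5\}$ so that
$$
\kappa|a^{-1/3}-\tilde a^{-1/3}|\le\beta\qquad\text{whenever $\tilde a\in[a_-,a_+]$ and $|a-\tilde a|\le5\gamma$.}
$$
Next choose $0<r<1/2$ with $r(a_++5\gamma)\le\gamma/2$. We take $r$ so small that, when $t$ and $s$ each change by at most $r$, the functions $v_t$ and $g$ change by at most $\beta$, and $v_{ss}$ changes by at most $\gamma$. Put $\delta=\gamma r^2/8$, and let $\mathcal A$ be the finite set of multiples of $\gamma$ in $(0,a_++5\gamma]$.

Assume that $\tau\le r/2$. We work on the event that both quantities in Corollary \ref{parabola} have absolute value at most $\delta$ for all $a\in\mathcal A$, $s\in S$ and $t_k\le T$. Its probability tends to one. Define
$$
v^\pm(t,s)=v(t,s)\pm\gamma\big(s-\tfrac12\big)^2,\qquad
M^\pm=\max_{t_k\le T,\ s\in S}\big\{\pm\big(z_k(s)-v^\pm(t_k,s)\big)-4\beta t_k\big\}.
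$$
We will show that $M^\pm\le2\delta$. This gives $\|z_k-v(t_k,\cdot)\|_\infty\le(1+4T)\beta$ for all $t_k\le T$, and so proves the proposition.

\emph{Step 2: a barrier.} Fix a sign, and suppose $M^\pm$ is attained at $k=n$ and $s=s_0$. Let $I=S\cap[s_0-r,s_0+r]$, and let $m\ge0$ be the least index with $t_m\ge t_n-r$. Pick $a\in\mathcal A$ with
$$
4\gamma\le\pm\big(a-v_{ss}(t_n,s_0)\big)\le5\gamma.
$$
Let $q$ be the parabola with $q''=a$ which is tangent to $v^\pm(t_n,\cdot)$ at $s_0$. On $I$ we have $\pm(a-v_{ss}^\pm(t_n,\cdot))\ge\gamma$, and therefore
\begin{equation}\label{b1}
\pm\big(q(s)-v^\pm(t_n,s)\big)\ge\frac\gamma2(s-s_0)^2.
\end{equation}
Put $\alpha=g(t_n,s_0)\pm\beta$ and $\omega=\alpha-\kappa a^{-1/3}$. On $[t_m,t_n]\times I$,
\begin{equation}\label{b2}
\pm(\alpha-g)\ge0\qquad\text{and}\qquad|v_t-\omega|\le3\beta.
\end{equation}
Our barrier is
$$
Q_k(s)=P_k^{a,\sigma\tau}(s)+\Big(q(s)-\frac a2s^2\Big)+\alpha t_k-\omega t_n.
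$$
The term in parentheses is affine, so
\begin{equation}\label{b3}
Q_k=\conv(Q_{k-1}+\tau\alpha+\sigma\tau W_k),\qquad|Q_k-q-\omega(t_k-t_n)|\le\delta\ \text{ on $S$.}
\end{equation}

Set $E_k=\pm(z_k-Q_k)-4\beta t_n$. Combining \eqref{b1}--\eqref{b3} with the definition of $M^\pm$ gives
\begin{equation}\label{b4}
E_n(s_0)\ge M^\pm-\delta,\qquad E_k(s)\le M^\pm+\delta-\beta(t_n-t_k)-\frac\gamma2(s-s_0)^2
\end{equation}
for $m\le k\le n$ and $s\in I$. When $k=0$, the second inequality also holds with $M^\pm$ replaced by $0$, because $\pm(z_0-v^\pm(0,\cdot))\le0$.

\emph{Step 3: the maximum principle.} Consider first the upper sign. By the choice of $r$, we have $v_s^+<0$ on $[0,r]$ and $v_s^+>1$ on $[1-r,1]$. Since $z_n\in\Cee$, the maximum point $s_0$ lies in $[r,1-r]$. Thus both endpoints of $I$ are at distance $r$ from $s_0$, and we use Lemma \ref{compare}$(i)$.

For the lower sign, $v^-(t_n,\cdot)$ is convex with slopes in $[\gamma,1-\gamma]$. The slopes of $Q_k$ on $I$ are within $ar+\delta<\gamma$ of $v_s^-(t_n,s_0)$, so they lie in $[0,1]$. We may therefore use Lemma \ref{compare}$(ii)$. Any endpoint of $I$ other than $0$ and $1$ is again at distance $r$ from $s_0$.

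In both cases, we apply the lemma with
$$
\phi=z_{k-1}+\tau g(t_{k-1},\cdot)+\sigma\tau W_k,\qquad\psi=Q_{k-1}+\tau\alpha+\sigma\tau W_k
$$
for $k=m+1,\dots,n$. The noise cancels, and \eqref{b2} gives $\pm(\phi-\psi)\le\pm(z_{k-1}-Q_{k-1})$ on $I$. We conclude that $E_n(s_0)\le E_k(s)$ for some $m\le k\le n$ and $s\in I$ with either $|s-s_0|=r$ or $k=m$.

If $|s-s_0|=r$, then \eqref{b4} gives $M^\pm-\delta\le M^\pm-3\delta$, which is false. If $k=m\ge1$, then $\beta(t_n-t_m)\ge\beta r/2\ge4\delta$, and we reach the same contradiction. So $k=m=0$, and then $M^\pm-\delta\le\delta$.
\end{proof}

\subsection{Convergence of the noisy flow}
Proposition \ref{track} concerns a cost prescribed in advance. Monotonicity allows us to transfer it to a game.

\begin{proof}[Proof of Theorem \ref{main}]
In $(i)$ and $(ii)$ we prove slightly more: the noisy flow may be built from monotone games $f^\tau$ which converge uniformly to $f$. Below, $o(1)$ denotes a random variable which does not depend on $\mu^0$ or $t\in[0,T]$ and tends to zero in probability.

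$(i)$ Let $\kappa'=\kappa$ if $\kappa>0$, and let $\kappa'>0$ be arbitrary if $\kappa=0$. Fix $\nu^0\in D(A_{\kappa'})$. Let $\zeta$, $\rho_j$ and $v_j$ be given by Lemma \ref{classical} with parameter $\kappa'$, and put
$$
g_j(t,s)=\partial_tv_j+\kappa\rho_j^{-1/3}=f_j(s,\zeta(t))-(\kappa'-\kappa)\rho_j(t,s)^{-1/3}.
$$
Let $\chi$ start at $\nu^0$ and, on $[t_{k-1},t_k]$, follow Hynd's flow for the costs $g_j(t_{k-1},\cdot)+\sigma X_{j,k}$. These costs do not depend on the strategies, so the players in $\chi$ evolve separately.

We may regard $X_{j,k}-X_{j,k}(0)$ as the restriction to $S$ of a two-sided Brownian motion $W_{j,k}$. Let $z_{j,k}$ be the sequence of Proposition \ref{track} built from $v_j$ and $W_{j,k}$. For $t\in[t_{k-1},t_k]$, Lemma \ref{sticky} shows that $u_{\chi_j(t)}$ agrees up to a constant with
$$
\Gamma\Big(z_{j,k-1}+(t-t_{k-1})\big(g_j(t_{k-1},\cdot)+\sigma W_{j,k}\big)\Big).
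$$
This function is within $\tau\|g_j(t_{k-1},\cdot)\|_\infty+\sigma\tau\max_S|W_{j,k}|$ of $z_{j,k-1}$. Bounding a maximum by a sum, we see that
$$
\E\max_{t_{k-1}\le T}\Big(\sigma\tau\max_S|W_{j,k}|\Big)^2=O(\sigma^2\tau)\to0.
$$
So Proposition \ref{track} and \eqref{potential} give
\begin{equation}\label{chi}
\sup_{t\le T}\|\chi(t)-\zeta(t)\|=o(1).
\end{equation}

Now apply \eqref{stab} to $\xi^\tau$ and $\chi$ on each interval $[t_{k-1},t_k]$. The noise cancels, and the integrand is
$$
\sum_j\langle\chi_j(t)-\xi_j^\tau(t),f_j^\tau(\cdot,\xi^\tau(t))-g_j(t_{k-1},\cdot)\rangle.
$$
Replacing $f^\tau$ by $f$ and $t_{k-1}$ by $t$ changes this by $o(1)$. The functions $f_j(\cdot,\mu)-g_j(t,\cdot)$, for $\mu\in K$ and $t\le T$, form a compact subset of $C(S)$. So by \eqref{chi}, replacing $\chi$ by $\zeta$ also causes an error $o(1)$. What remains is
$$
\sum_j\langle\zeta_j-\xi_j^\tau,f_j(\cdot,\xi^\tau)-f_j(\cdot,\zeta)\rangle+(\kappa'-\kappa)\sum_j\langle\zeta_j-\xi_j^\tau,\rho_j^{-1/3}\rangle.
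$$
The first sum is nonpositive by \eqref{mon}. Each term of the second sum is at most $\int_S\rho_j^{2/3}ds\le1$. Using \eqref{chi} once more, we obtain
$$
\sup_{t\le T}\|\xi^\tau(t)-\zeta(t)\|\le\|\mu^0-\nu^0\|+\sqrt{2NT(\kappa'-\kappa)}+o(1).
$$

By contraction, $\|\zeta(t)-\zeta^{\kappa'}(t)\|\le\|\mu^0-\nu^0\|$. Given $\varepsilon>0$, let $\nu^0$ range over a finite $\varepsilon$-net of $K$ contained in $D(A_{\kappa'})$. Then
$$
\sup_{\mu^0\in K}\sup_{t\le T}\|\xi^\tau(t)-\zeta^{\kappa'}(t)\|\le2\varepsilon+\sqrt{2NT(\kappa'-\kappa)}+o(1).
$$
If $\kappa>0$, this proves convergence in probability. If $\kappa=0$, the same estimate applies with $\sigma=0$ and $f^\tau=f$, in which case $\xi^\tau=\zeta^0$. We combine the two estimates and let $\kappa'\to0$. In both cases convergence in mean follows, as $K$ has diameter $\sqrt N$.

$(ii)$ Let $\Delta_\tau(T)$ be the expectation in $(i)$. Suppose $\tau\le1$ and $t\ge T$, and choose $k$ with $T\le t-t_k\le T+1$. After time $t_k$, the path $\xi^\tau$ is a noisy flow from $\xi^\tau(t_k)$ driven by the shifted sequence of samples. Since $\Delta_\tau$ includes a supremum over initial conditions, Theorem \ref{long} gives
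\begin{equation}\label{late}
\sup_{t\ge T}\E\sup_{\mu^0\in K}\|\xi^\tau(t)-\mu^\kappa\|\le\Delta_\tau(T+1)+\sqrt Ne^{-\lambda T}.
\end{equation}
Hence the quantity in $(ii)$ is at most $\Delta_\tau(T+1)+2\sqrt Ne^{-\lambda T}$. We let $\tau\to0$ and then $T\to\infty$.

$(iii)$ The path $t\mapsto\xi^\tau(t/\kappa_\tau)$ is the noisy flow for the game $f/\kappa_\tau$, with parameters
$$
\tilde\sigma=\sigma/\kappa_\tau,\qquad\tilde\tau=\kappa_\tau\tau=c(\sigma\tau)^{4/3}\to0.
$$
These satisfy $c(\tilde\sigma^4\tilde\tau)^{1/3}=1$, and $f/\kappa_\tau\to0$ uniformly. For the zero game, the stationary point of \eqref{limit} is $\mu^\infty$. Thus \eqref{late} applies to the rescaled path, with $\mu^\infty$ in place of $\mu^\kappa$ and any fixed $T'$ in place of $T$. As $\kappa_\tau T\ge T'$ for small $\tau$, the claim follows on letting $\tau\to0$ and then $T'\to\infty$.
\end{proof}

\begin{rem}
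Theorem \ref{main} also holds, at the times $t_k$, for the projected stochastic gradient method
$$
\mu_j^k=\argmin_{\nu\in\Pee(S)}\Big\{\frac12\|\nu-\mu_j^{k-1}\|^2+\tau\langle\nu,f_j(\cdot,\mu^{k-1})+\sigma X_{j,k}\rangle\Big\}.
$$
By Lemma \ref{sticky}, these are the values of the flow in which the costs are frozen at the start of each step. When $\kappa<\infty$, the one-step estimate used for $\chi$ shows that this flow moves by $o(1)$ during every step before time $T$. So the frozen and true costs differ by $o(1)$, and the proofs of $(i)$ and $(ii)$ are unchanged. Part $(iii)$ follows by the same rescaling.
\end{rem}

\appendix

\section{A zero-sum example}
Suppose that $N=2$ and that the first player pays $(s_1-\frac12)(s_2-\frac12)$ to the second. Writing $y_j=\int_S(s-\frac12)\,d\mu_j(s)$, we have
$$
f_1(s,\mu)=\big(s-\tfrac12\big)y_2,\qquad f_2(s,\mu)=-\big(s-\tfrac12\big)y_1.
$$
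The Nash equilibria are the profiles with $y_1=y_2=0$. On the actions $\{0,1\}$ this game is matching pennies, and every other action has the same payoffs as a mixture of these two.

\medskip\noindent\textbf{Small noise.} Consider
$$
\xi_j(t)=\big(\tfrac12-y_j(t)\big)\delta_0+\big(\tfrac12+y_j(t)\big)\delta_1,\qquad y_1(t)=\tfrac12\cos t,\quad y_2(t)=\tfrac12\sin t.
$$
Since $\Jay(\delta_1-\delta_0)(s)=s$, the function $\Jay\dot\xi_j(t)+f_j(\cdot,\xi(t))$ is constant on $S$. So $\xi$ is a periodic solution of \eqref{flow}, and it stays away from all equilibria. If $\sigma^4\tau\to0$, the noisy flow from $\xi(0)$ follows this cycle on bounded time intervals.

\medskip\noindent\textbf{Critical noise.} Now take $\sigma=\tau^{-1/4}$, so that $\kappa=c$. Both costs vanish at the uniform profile $\mu^\infty$, which is therefore the stationary point in Theorem \ref{long}, with $\lambda=c/3$. Our two theorems give
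$$
\E\|\xi^\tau(t)-\mu^\infty\|\le\sqrt2\,e^{-ct/3}+o(1)
$$
as $\tau\to0$, uniformly in $t\ge0$ and $\mu^0$. The cycle has disappeared, and the players approach an exact Nash equilibrium. Had they been confined to the actions $0$ and $1$, the same noise would have had no effect in the limit on bounded time intervals, because $\sigma^2\tau=\tau^{1/2}\to0$.

\end{document}
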